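# Off-Policy Evaluation with Individualized Jumps: Minimax Rates and the Limit of Root-$n$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation (OPE) with a continuous treatment when the mean outcome jumps at unknown treatment levels. Cai et al. (2021) obtained a root-$n$ rate when all individuals share the same change points. We determine how far that rate extends when the change points are $s$-smooth functions of $p$ features and the jumps are bounded away from zero. Under their margin condition on the target policy, the minimax rate is $n^{-1/2}+n^{-(2s+p)/(3s+3p)}$, which is parametric exactly when $s\ge p$. If the policy crosses the change points regularly, the minimax rate is $n^{-1/2}+n^{-s(2s+p)/\{(2s+1)(s+p)\}}$. This is parametric exactly when $s(2s-1)\ge p$, so smoothness of order $\sqrt p$ is necessary and sufficient. The upper and lower bounds match without logarithmic factors. If the jumps may vanish, no finite smoothness gives a uniform root-$n$ rate under the margin condition.

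## 1 Introduction

A dosing or pricing rule must often be assessed from data collected under another rule. With a continuous treatment, no individual in the data receives exactly the treatment that the new rule prescribes. The usual remedy is to smooth over nearby treatments with a kernel, at the cost of a nonparametric rate (Kallus and Zhou, 2018; Kallus and Uehara, 2020).

Cai et al. (2021) showed that jumps can remove this cost. When the mean outcome is piecewise constant in the treatment, their deep jump learning (DJL) method estimates the pieces and treats them as discrete treatments. Its error is $O_p(n^{-1/2})$ if the outcome is smooth enough in the features, whereas kernel estimators can be limited to $n^{-1/3}$.

This leaves two questions. **First, must the change points be the same for everyone?** A leading example is demand that drops when the price passes a threshold (den Boer and Keskin, 2020), and such thresholds may vary between customers. Neither of the two theorems of Cai et al. covers that case. **Second, which rates are optimal?** They give no minimax lower bound, and they ask how discretization might be combined with general kernels.

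We make three contributions. First, we give an estimator that keeps a kernel near the estimated change points and discretizes elsewhere. A debiasing step cancels the effect of misplaced change points exactly. Second, we prove matching lower bounds. **Under a margin condition, root-$n$ estimation is possible if and only if $s\ge p$. Under regular crossing, it is possible if and only if $s\ge(1+\sqrt{1+8p})/4$.** Third, we show that the first of these statements fails if the jumps may vanish. To our knowledge, these rates are new.

## 2 Preliminaries

We state the problem and then review the two lines of work closest to it.

### 2.1 Problem Formulation

We observe $n$ independent copies of $(X,A,Y)$, with features $X\in[0,1]^p$, treatment $A\in[0,1]$ and outcome $Y$. The density $f$ of $X$ is unknown. The density $b(a|x)$ of $A$ given $X$ is known, as in the theory of Cai et al. (2021). Let $Q(x,a)=E(Y|X=x,A=a)$. For a given policy $\pi:[0,1]^p\to[0,1]$, the target is
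$$V(\pi)=E\,Q\{X,\pi(X)\}.$$
We assume that
$$Q(x,a)=q(x)+\sum_{j=1}^J\Delta_j(x)\,\mathbb I\{a\ge\tau_j(x)\},\tag{1}$$
where $J$, $q$, the jumps $\Delta_j$ and the change points $\tau_j$ are unknown. Model 1 of Cai et al. is the case of constant $\tau_j$. We use (1) to define $Q$ for all real $a$, and write
$$\langle w\rangle=\int_{[0,1]^p}\int_{\mathbb R}w(x,a)\,Q(x,a)f(x)\,da\,dx .$$

### 2.2 Kernel-Based Evaluation

Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$. Put $w_h(x,a)=h^{-1}K[\{a-\pi(x)\}/h]$. Kernel methods estimate
$$\langle w_h\rangle=\int K(t)\,v(ht)\,dt,\qquad v(t)=E\,Q\{X,\pi(X)+t\},\tag{2}$$
with variance of order $1/(nh)$. If $v$ is $\sigma$-smooth and $K$ has high enough order, the bias is $O(h^\sigma)$. This gives the rate $n^{-\sigma/(2\sigma+1)}$.

### 2.3 Boundary Estimation

The graph of $\tau_j$ is an edge in a noisy image. An $s$-smooth edge can be estimated at the rate $n^{-s/(s+p)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995).

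Korostelev and Tsybakov showed that the area under an edge can be estimated faster by localizing around a pilot estimate, and we borrow this idea. Their upper bound loses a logarithmic factor. Gayraud (1997) and Reiß and Selk (2017) avoid that loss in models with a support boundary or one-sided errors. These works concern functionals that are linear in the edge. Lee and Wang (2023) study regression with a nonparametric threshold, and estimate the coefficients at the root-$n$ rate from observations away from it.

In contrast, $V(\pi)$ depends on the edge through the indicator $\mathbb I\{\tau_j(x)\le\pi(x)\}$. Chen and Gao (2025) study such contour integrals for an $s$-smooth *regression function*. Their minimax rate is $n^{-s/(2s+1)}$, which is never parametric. We find a different answer for an edge.

## 3 Localized Kernel Evaluation

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$. The Hölder class $\Phi(s,L)$ contains the functions whose derivatives up to order $\lfloor s\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-Hölder with constant $L$. The method is designed for $\tau_j\in\Phi(s,L)$.

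### 3.1 Toy Example

This subsection is heuristic. Take $p=6$ and $Q(x,a)=\mathbb I\{a\ge\tau(x)\}$, where $\tau$ has two derivatives and crosses $\pi$ with nonzero slope. The change point can be located to within $\varepsilon=n^{-1/4}$, so the usual bound for a plug-in estimator is $n^{-1/4}$. A kernel estimator has error $n^{-2/5}$.

The kernel is needed only for individuals whose $\pi(X)$ lies within about $\varepsilon$ of the estimated change point. For everyone else we know which piece contains $\pi(X)$, and we can average over a long interval of treatments. The ambiguous individuals form a fraction $\varepsilon$ of the population, so the variance falls to $1/n+\varepsilon/(nh)$. With $h=n^{-1/4}$, both the standard deviation and the bias $h^2$ are of order $n^{-1/2}$.

### 3.2 The Main Idea

A band of width $O(\varepsilon)$ around the pilot estimate need not contain the change point everywhere. Widening it until it does would cost a logarithmic factor. We instead use nested bands of widths proportional to $2^k\varepsilon$.

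Let $\varphi_k$ be a weight function that equals the kernel on band $k$ and is discretized outside it. We use
$$\varphi_0+\sum_k U_k(\varphi_{k+1}-\varphi_k).\tag{3}$$
The statistic $U_k$ has mean *exactly one* whenever band $k$ misses the change point, so the bias telescopes to zero. It is very small in mean square when the change point is well inside the band, so wide bands add little variance.

Randomized telescoping sums were used for debiasing by McLeish (2011) and Rhee and Glynn (2015). Here the multipliers are computed from the data. They are built from products like those used in testing by betting (Waudby-Smith and Ramdas, 2024).

### 3.3 The Complete Algorithm

The algorithm estimates $\langle w\rangle$ for a bounded weight $w$ with $\sup_x\int|w(x,a)|\,da=O(1)$. It returns $0$ if any step is undefined.

**Step 0: data splitting.** Let $m=n/8$. Draw disjoint subsamples $\mathbb L_0,\dots,\mathbb L_3$ with independent Poisson($m$) sizes. Define
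$$W_i=\frac{Y_i}{b(A_i|X_i)},\qquad M_r(\varphi)=\frac1m\sum_{i\in\mathbb L_r}W_i\,\varphi(X_i,A_i).$$

**Step 1: coarse discretization.** Let $\omega=1/(10L)$. Lemma A.1 gives a fixed partition of $[0,1]^p$ into cubes $D$ and a procedure based on $\mathbb L_0$. With high probability, the procedure finds on each $D$ the number $J$, the signs of the $\Delta_j$, and points $a_j$ with $\sup_D|\tau_j-a_j|\le\omega$.

Removing the windows $[a_j-\omega,a_j+\omega]$ from $\mathbb R$ leaves $J+1$ intervals. For each $x\in D$, spread the integral of $w(x,\cdot)$ over each such interval uniformly on the part of that interval lying in $[0,1]$. Call the resulting function $\varphi^{\rm out}$.

Steps 2–4 are run for each pair $(D,j)$. Write $\tau=\tau_j$, $\Delta=\Delta_j$ and $I=[a_j-\omega,a_j+\omega]$. We describe the case $\Delta>0$. If $\Delta<0$, replace $W_i$ by $-W_i$ in Steps 2 and 3. Let $e^-$ and $e^+$ be the uniform densities on $[a_j-5\omega,a_j-4\omega]$ and $[a_j+4\omega,a_j+5\omega]$.

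Divide $D$ into cubes $B$, called cells, of side $\ell\asymp n^{-1/(s+p)}$. Put $\varepsilon=\ell^s$, so that $m\ell^p\varepsilon\asymp1$. Write $\|\cdot\|_B$ for the supremum norm on $B$, and $x_B$ for its center.

**Step 2: pilot estimation.** Let $\mathcal G_B$ be the finite set of polynomials $g$ in $(x-x_B)/\ell$ that have degree at most $\lfloor s\rfloor$, coefficients in $\varepsilon\mathbb Z$, and $\|g-a_j\|_B\le2\omega$. For large $n$, rounding the Taylor polynomial of $\tau$ gives $g^*\in\mathcal G_B$ with $\|g^*-\tau\|_B\le C_1\varepsilon$, where $C_1=C_1(p,s,L)\ge1$. Let $\hat g$ maximize $M_1(\zeta_g)$ over $\mathcal G_B$, where
$$\zeta_g(x,a)=\mathbb I(x\in B)\Big[\mathbb I\{g(x)\le a\le a_j+2\omega\}-\{a_j+2\omega-g(x)\}\frac{e^+(a)+e^-(a)}2\Big].$$

**Step 3: multipliers.** Let $r_k=7C_12^k\varepsilon$, and let $\bar k$ be the first $k\ge 0$ with $r_k\ge3\omega$. Divide $B$ into a fixed number of equal subcubes $S$. Make them so small that every polynomial $g$ of degree at most $\lfloor s\rfloor$ oscillates by at most $\|g\|_B/4$ on each. This is possible by equivalence of norms on polynomials.

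For $0\le k<\bar k$, define
$$\xi^+_{k,S}(x,a)=\mathbb I(x\in S)\Big[\mathbb I\Big\{\frac{r_k}4<a-\hat g(x)<\frac{r_k}2\Big\}-\frac{r_k}4e^-(a)\Big],$$
$$\xi^-_{k,S}(x,a)=\mathbb I(x\in S)\Big[\frac{r_k}4e^+(a)-\mathbb I\Big\{\frac{r_k}4<\hat g(x)-a<\frac{r_k}2\Big\}\Big],$$
and
$$Z^\pm_{k,S}=\prod_{i\in\mathbb L_2}\big\{1-2^{-k/2}W_i\,\xi^\pm_{k,S}(X_i,A_i)\big\},\qquad U_k=1-\prod_S(1-Z^+_{k,S})(1-Z^-_{k,S}).$$

**Step 4: evaluation.** For $0\le k\le\bar k$, let $\varphi_k(x,a)=0$ if $x\notin B$. For $x\in B$, let
$$\begin{aligned}\varphi_k(x,a)={}&w(x,a)\,\mathbb I\{a\in I,\ |a-\hat g(x)|\le r_k\}\\&+e^+(a)\int_Iw(x,t)\,\mathbb I\{t>\hat g(x)+r_k\}\,dt\\&+e^-(a)\int_Iw(x,t)\,\mathbb I\{t<\hat g(x)-r_k\}\,dt.\end{aligned}$$
Let $\varphi^B$ be the function (3), with the sum taken over $0\le k<\bar k$. The output is
$$\hat\theta(w)=M_3\Big(\varphi^{\rm out}+\sum_{D,j,B}\varphi^B\Big).$$
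The value estimator $\hat V(\pi)$ is $\hat\theta(w_h)$ truncated to $[-1,1]$.

## 4 Theory

All proofs are in the Appendix. Fix a constant $L\ge1$ and consider the following conditions.

**(A1)** $|Y|\le1$, $b\ge1/L$ and $1/L\le f\le L$.

**(A2)** Model (1) holds with $\tau_j\in\Phi(s,L)$. Moreover, $\tau_{j+1}-\tau_j\ge1/L$ for $0\le j\le J$, where $\tau_0=0$ and $\tau_{J+1}=1$.

**(A3)** For each $j$, either $\inf_x\Delta_j(x)\ge1/L$ or $\sup_x\Delta_j(x)\le-1/L$.

**(A4)** $\Pr\{|\pi(X)-\tau_j(X)|\le t\}\le Lt$ for all $t>0$ and $1\le j\le J$.

For constant $\tau_j$, (A4) is the margin condition in Theorem 1 of Cai et al. (2021). None of these conditions asks $q$, $\Delta_j$, $f$, $b$ or $\pi$ to be smooth.

For a class of pairs $(P,\pi)$, where $P$ is the law of $(X,A,Y)$, define
$$R_n=\inf_{\tilde V}\ \sup_{(P,\pi)}\big[E_P\{\tilde V-V(\pi)\}^2\big]^{1/2}.$$
The estimator $\tilde V$ may use $\pi$, $b$ and the constants of the class. In the lower bounds, $L$ is assumed to exceed a constant depending only on $p$ and the smoothness indices.

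### 4.1 Properties under the Margin Condition

**Theorem 1.** *Let $s>0$. Over the class defined by (A1)–(A4),*
$$R_n\asymp n^{-1/2}+n^{-\frac{2s+p}{3(s+p)}}.$$
*The estimator $\hat V(\pi)$ with $h=(\varepsilon/n)^{1/3}$ attains this rate. In particular, $R_n\asymp n^{-1/2}$ if and only if $s\ge p$.*

The exponent moves from the kernel exponent $1/3$ as $s\to0$ to the DJL exponent $1/2$ at $s=p$. The lower bound already holds with a uniform design, one change point, constant $q$ and $\Delta_1$, and the constant policy $\pi\equiv1/2$. It therefore also applies to the average dose-response function at a single dose.

The theorem includes constant change points. In that case it shows that, under (A1) and (A3), the term $n^{-2\beta/(2\beta+p)}\log^8n$ in the bound of Cai et al. can be removed, together with their assumption that $Q$ is $\beta$-smooth in $x$.

### 4.2 Properties under Regular Crossing

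The margin condition allows the policy to run almost parallel to a change point on a small set. The next condition excludes this.

**(A5)** $\pi\in\Phi(s,L)$ and $f\Delta_j\in\Phi(s-1,L)$. For all $x$ and $j$, the function $y_j=\tau_j-\pi$ satisfies
$$|y_j(x)|+\sum_{i=1}^px_i(1-x_i)\,|\partial_iy_j(x)|\ge1/L.$$

The inequality says that zero is a regular value of $y_j$, both inside the cube and on each of its faces.

**Theorem 2.** *Let $s>1$. Over the class defined by (A1)–(A5),*
$$R_n\asymp n^{-1/2}+n^{-\frac{s(2s+p)}{(2s+1)(s+p)}}.$$
*The estimator $\hat V(\pi)$ attains this rate if $h=(\varepsilon/n)^{1/(2s+1)}$ and $\int t^iK(t)\,dt=0$ for $1\le i\le\lfloor s\rfloor$. In particular, $R_n\asymp n^{-1/2}$ if and only if*
$$s\ge\frac{1+\sqrt{1+8p}}4.$$

The lower bound again holds with a uniform design, constant $q$ and $\Delta_1$, and $\pi\equiv1/2$. The threshold grows like $\sqrt{p/2}$. For the dimensions $p=20$ and $p=81$ used in the experiments of Cai et al., it is about $3.4$ and $6.6$.

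At the threshold, the exponent $s/(s+p)$ for estimating the change point equals $1/(2s)$, which tends to zero as $p$ grows. **The value can thus be estimated at the root-$n$ rate in problems where the change point converges at an arbitrarily slow polynomial rate.**

### 4.3 Properties with Vanishing Jumps

Cai et al. require only that adjacent pieces differ somewhere. With individualized change points, this is not enough for a uniform root-$n$ rate.

**Theorem 3.** *Let $s,\beta>0$ and $\Gamma=(2\beta+p)(1+s/p)+s$. Consider the class defined by (A1), (A2), (A4), $q,\Delta_j\in\Phi(\beta,L)$ and $E\Delta_j^2(X)\ge1/L$. Then, for some $c>0$,*
$$R_n\ge c\,n^{-1/2+p/(6\Gamma)}.$$

The unfavorable policy in this theorem depends on $n$. We do not claim that its exponent is sharp.

### 4.4 Comparison with Kernel-Based and Plug-In Methods

The table lists the exponent $e$ in a rate $n^{-\min(e,1/2)}$. The plug-in and kernel columns give the bounds from the standard arguments in Section 2.

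| Conditions | Plug-in | Kernel | Minimax |
|---|---|---|---|
| (A1)–(A4) | $\dfrac s{s+p}$ | $\dfrac13$ | $\dfrac13\Big(1+\dfrac s{s+p}\Big)$ |
| (A1)–(A5) | $\dfrac s{s+p}$ | $\dfrac s{2s+1}$ | $\dfrac s{2s+1}\Big(1+\dfrac s{s+p}\Big)$ |

Whenever $s<p$, the minimax rate is polynomially faster than both. Up to the parametric limit, it is the kernel rate with the sample size $n$ replaced by $n/\varepsilon$.

## 5 Discussion

We have found exactly how much the change points may vary between individuals before root-$n$ evaluation is lost, and the optimal rates beyond that point. The estimator also answers the question of Cai et al. on combining discretization with general kernels.

Our results are theoretical, and the constants grow with $p$. The estimator uses $s$, $L$ and the behavior policy, and adaptation to these is open. So are the exact rates for vanishing jumps, and for regular crossing when $f\Delta_j$ has fewer than $s-1$ derivatives.

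## Appendix A Technical Proofs

The constants $c,C>0$ may change from line to line. They depend only on $p$, $L$, the smoothness indices, and the kernel or the bound on $\int|w|\,da$. We take $n$ large, and write $\|\cdot\|$ for the Lebesgue $L_2$ norm.

For the upper bounds, we analyze the algorithm as if an infinite independent sample were available in Step 0. The four sizes sum to more than $n$ with probability at most $e^{-cn}$. Since $\hat V(\pi)$ is bounded, this changes its mean squared error by $O(e^{-cn})$.

The subsamples are then independent Poisson processes, whose restrictions to disjoint sets are independent. For bounded $\varphi$ supported on $a\in[0,1]$, (A1) gives
$$EM_r(\varphi)=\langle\varphi\rangle,\qquad m\operatorname{Var}M_r(\varphi)=E(W^2\varphi^2)\le L^2\|\varphi\|^2.\tag{4}$$
Bernstein's inequality gives
$$\Pr\{|M_r(\varphi)-\langle\varphi\rangle|\ge t\}\le2\exp\Big(-\frac{cmt^2}{\|\varphi\|^2+t\|\varphi\|_\infty}\Big).\tag{5}$$
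For bounded $F$, conditioning on the sample size gives
$$E\prod_{i\in\mathbb L_r}\{1+F(X_i,A_i,Y_i)\}=\exp(m\,EF).\tag{6}$$

The upper bounds use five lemmas. The first four assume (A1)–(A3).

**Lemma A.1.** *Step 1 can be carried out so that it succeeds with probability at least $1-Ce^{-cn}$.*

Lemmas A.2–A.4 are conditional on a value of $\mathbb L_0$ for which Step 1 succeeds.

**Lemma A.2.** *In each cell, $\Lambda=\max(1,\|\hat g-\tau\|_B/\varepsilon)$ satisfies $E\Lambda^4\le C$.*

**Lemma A.3.** *Conditionally on $\mathbb L_1$:*

1. *$EU_k=1$ if $\|\hat g-\tau\|_B>r_k$;*
2. *$EU_k^2\le C$ always;*
3. *$EU_k^2\le C\exp(-c2^{k/2})$ if $2^k\ge\Lambda$.*

**Lemma A.4.** *We have $E\hat\theta(w)=\langle w\rangle$ and*
$$\operatorname{Var}\hat\theta(w)\le\frac Cn\Big\{1+\sum_{j=1}^J\sum_{i\ge0}4^{-i}\iint_{|a-\tau_j(x)|\le2^i\varepsilon}w^2(x,a)\,da\,dx\Big\}.$$

**Lemma A.5.** *Under (A1)–(A5), the function $v$ in (2) has Hölder norm of order $s$ at most $C$ on $[-1/(2L),1/(2L)]$.*

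The lower bounds use the following setting. Let $(X,A)$ be uniform and $Y\in\{-1,1\}$, so that $Q$ determines the law. Let $B_1,\dots,B_N\subset[0,1]^p$ be disjoint, and let $\eta_1,\dots,\eta_N$ be independent and uniform on $[-1,1]$. Let $\mu$ and $d$ be deterministic functions with $|\mu|\le1/4$ and $0\le d\le1/4$.

Consider two random mean functions $Q_0,Q_1$ with $|Q_\nu-\mu|\le d$. Assume that $Q_\nu(x,a)$ depends only on $\eta_k$ when $x\in B_k$, and equals $\mu(x,a)$ when $x\notin\bigcup_kB_k$. Let $\bar P_\nu$ be the law of the $n$ observations, averaged over the $\eta_k$. Let $V_\nu$ be the random value of a fixed policy under $Q_\nu$.

**Lemma A.6.** *Suppose that $n\int_{B_k}\int_0^1d^2\le C_0$ for all $k$. Let $\rho(x,a)=E|Q_1(x,a)-Q_0(x,a)|$. Then*
$$\mathrm{KL}(\bar P_1,\bar P_0)\le Cn\|\rho\|^2,$$
*where $C$ depends only on $C_0$.*

Cellwise mixture bounds go back to Birgé and Massart (1995) and Robins et al. (2009). In this version, the average over $\eta$ is taken before squaring. A jump that moves past a given point with probability $t$ therefore costs $t^2$ instead of $t$.

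**Lemma A.7.** *Suppose that each $Q_\nu$ gives a member of the class with probability at least $0.9$. Suppose also that $\mathrm{KL}(\bar P_1,\bar P_0)\le1/8$, that $G=EV_1-EV_0>0$, and that $\operatorname{Var}V_\nu\le G^2/400$ for $\nu=0,1$. Then $R_n\ge G/10$.*

We prove the lemmas first and the theorems afterwards.

### A.1 Proof of Lemma A.1

Let $\delta=1/\lceil100L\rceil$. Choose the cubes $D$ equal in size and so small that every function in $\Phi(s,L)$ oscillates by at most $\delta$ on each. Divide $[0,1]$ into bins $I_l$ of length $\delta$, with midpoints $t_l$. For $3\le l\le1/\delta-2$, let
$$T_l=\frac{M_0\big[\mathbb I(x\in D)\{\mathbb I(a\in I_{l+2})-\mathbb I(a\in I_{l-2})\}\big]}{\delta|D|}.$$
Then
$$ET_l=\sum_j\frac1{|D|}\int_Df\Delta_j\,\lambda_l(\tau_j),$$
where $\lambda_l(t)\in[0,1]$ equals $1$ for $|t-t_l|\le3\delta/2$ and $0$ for $|t-t_l|\ge5\delta/2$. At most one $j$ contributes, because the change points are at least $100\delta$ apart.

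By (5), with probability at least $1-Ce^{-cn}$, all the $T_l$ for all $D$ are within $L^{-2}/3$ of their means. Work on this event, and flag $t_l$ if $|T_l|>L^{-2}/2$.

A flagged point has $ET_l\ne0$. Hence it satisfies $\sup_D|\tau_j-t_l|\le7\delta/2\le\omega$ for some $j$, and $T_l$ has the sign of $\Delta_j$. Conversely, a bin that meets $\tau_j(D)$ has $|ET_l|\ge L^{-2}$, so its midpoint is flagged.

Flagged points for the same $j$ are within $7\delta$ of each other. Those for different $j$ are at least $93\delta$ apart. A maximal $50\delta$-separated set of flagged points therefore contains exactly one $a_j$ for each $j$. ∎

### A.2 Proof of Lemma A.2

For $x\in D$, the interval $[a_j-5\omega,a_j+5\omega]$ lies within $6\omega<1/L$ of $\tau(x)$. It is thus contained in $[0,1]$ and contains no other change point. So $\int e^-Q\,da$ and $\int e^+Q\,da$ are the levels of $Q(x,\cdot)$ just below and just above $\tau(x)$. It follows that
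$$\langle\zeta_g\rangle=\frac12\int_Bf\Delta\int_{g(x)}^{a_j+2\omega}\operatorname{sign}\{a-\tau(x)\}\,da\,dx=\text{const}-\frac12\int_Bf\Delta\,|g-\tau|.$$

Let $t=\|g-g^*\|_B/\varepsilon$. By equivalence of norms, $\int_B|g-g^*|\asymp t\ell^p\varepsilon$. Hence, once $t$ exceeds a constant,
$$\langle\zeta_{g^*}-\zeta_g\rangle\ge\frac12\int_Bf\Delta\,\big(|g-g^*|-2|g^*-\tau|\big)\ge ct\ell^p\varepsilon.$$
Also $\|\zeta_{g^*}-\zeta_g\|^2\le Ct\ell^p\varepsilon$ and $\|\zeta_{g^*}-\zeta_g\|_\infty\le C$. Since $m\ell^p\varepsilon\asymp1$, (5) gives $\Pr(\hat g=g)\le2e^{-ct}$.

The number of $g\in\mathcal G_B$ within $t\varepsilon$ of $g^*$ is at most polynomial in $t$. Summing over $g$ gives $\Pr(\Lambda>t)\le Ce^{-ct}$, and the claim follows. ∎

### A.3 Proof of Lemma A.3

Fix $k<\bar k$. The strips in the definition of $\xi^\pm_{k,S}$ lie within $3.5\omega$ of $a_j$, so they avoid the supports of $e^\pm$. The functions $\xi^\pm_{k,S}$ therefore have disjoint supports as $S$ and the sign vary. Consequently, the $Z^\pm_{k,S}$ are independent.

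By (1),
$$\langle\xi^+_{k,S}\rangle=\int_Sf\Delta\cdot\operatorname{Leb}\{a:\ r_k/4<a-\hat g(x)<r_k/2,\ a\ge\tau(x)\}\,dx,$$
$$\langle\xi^-_{k,S}\rangle=\int_Sf\Delta\cdot\operatorname{Leb}\{a:\ r_k/4<\hat g(x)-a<r_k/2,\ a<\tau(x)\}\,dx.$$
Both are nonnegative. Moreover, $m\|\xi^\pm_{k,S}\|^2\le Cm\ell^pr_k\le C2^k$. Dropping indices, (4) and (6) give
$$EZ=\exp(-2^{-k/2}m\langle\xi\rangle),\qquad EZ^2=(EZ)^2\exp\{2^{-k}mE(W^2\xi^2)\}\le C(EZ)^2.\tag{7}$$

*Claim 1.* Let $z=\|\hat g-\tau\|_B>r_k\ge7C_1\varepsilon$. Take a subcube $S$ on which $|g^*-\hat g|$ attains its maximum over $B$. On $S$, the polynomial $g^*-\hat g$ has constant sign and absolute value at least $\frac34(z-C_1\varepsilon)$. So $\tau-\hat g$ has the same sign on $S$, and
$$|\tau-\hat g|\ge\tfrac34z-\tfrac74C_1\varepsilon\ge z/2>r_k/2.$$
Thus one of $\langle\xi^\pm_{k,S}\rangle$ is zero. The corresponding factor $1-Z$ has mean zero, and independence gives $EU_k=1$.

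*Claims 2 and 3.* The variable $U_k$ is a signed sum of a bounded number of nonempty products of independent $Z$'s. Claim 2 therefore follows from (7). If $2^k\ge\Lambda$, then $\|\hat g-\tau\|_B\le r_k/4$. In that case every $\xi$ has $m\langle\xi\rangle\ge cm\ell^pr_k\ge c2^k$, and (7) gives Claim 3. ∎

### A.4 Proof of Lemma A.4

Each of the intervals left in Step 1 has length at least $6\omega$ within $[0,1]$, and $Q(x,\cdot)$ is constant on it. Hence $\varphi^{\rm out}$ is bounded. By (4), $M_3(\varphi^{\rm out})$ is unbiased for the contribution of these intervals and has variance $O(1/n)$. There are boundedly many pairs $(D,j)$, so it suffices to treat one. We condition on $\mathbb L_1$.

*Part 1: the mean.* Let $k^*\le\bar k$ be the first $k$ with $\|\hat g-\tau\|_B\le r_k$. For $k\ge k^*$, Step 4 moves weight only between treatments on the same side of $\tau(x)$. Therefore
$$\langle\varphi_k\rangle=\theta_B:=\int_B\int_IwQf\qquad(k\ge k^*).$$
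For $k<k^*$, Lemma A.3 gives $EU_k=1$. Thus
$$E\langle\varphi^B\rangle=\langle\varphi_0\rangle+\sum_{k<k^*}\langle\varphi_{k+1}-\varphi_k\rangle=\theta_B.$$
This does not depend on $\mathbb L_1$, and it proves unbiasedness.

*Part 2: the variance.* The functions $\varphi^B$ have disjoint supports and are independent across cells. By (4) and the law of total variance,
$$\operatorname{Var}M_3\Big(\sum_B\varphi^B\Big)\le\sum_B\Big(\frac{L^2}mE\|\varphi^B\|^2+\operatorname{Var}\langle\varphi^B\rangle\Big).\tag{8}$$

Define $H_B(r)=\int_B\int_{|a-\tau(x)|\le r}w^2$ and $H_k=H_B(r_k+\Lambda\varepsilon)$. The integral of $w^2$ over the band $\{x\in B,\ |a-\hat g(x)|\le r_k\}$ is at most $H_k$. The difference $\varphi_{k+1}-\varphi_k$ involves only weight inside band $k+1$. By the Cauchy–Schwarz inequality,
$$\|\varphi_0\|^2\le C(\ell^p+H_0),\qquad\|\varphi_{k+1}-\varphi_k\|^2\le CH_{k+1},$$
$$\langle\varphi_{k+1}-\varphi_k\rangle^2\le C\ell^pr_{k+1}H_{k+1}\le C2^kH_{k+1}/m.$$
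Using $(\sum_{k\ge0}z_k)^2\le2\sum_k2^kz_k^2$, the term for $B$ in (8) is at most
$$\frac Cm\Big(\ell^p+H_0+\sum_k4^k\,EU_k^2\,H_{k+1}\Big).\tag{9}$$

Let $\mathcal H_B=\sum_{i\ge0}4^{-i}H_B(2^i\varepsilon)$, which does not depend on $\mathbb L_1$. Since $H_B$ is nondecreasing, $H_B(t\varepsilon)\le4t^2\mathcal H_B$ for $t\ge1$. Hence $H_k\le C(4^k+\Lambda^2)\mathcal H_B$.

Apply Claim 2 of Lemma A.3 when $2^k<\Lambda$, and Claim 3 otherwise. This bounds (9) by $C(\ell^p+\Lambda^4\mathcal H_B)/m$. Averaging over $\mathbb L_1$ with Lemma A.2 and summing over the cells completes the proof. ∎

### A.5 Proof of Lemma A.5

We have
$$v(t)=Eq(X)+\sum_j\int f\Delta_j\,\mathbb I(y_j\le t).\tag{10}$$
Fix $j$ and write $y=y_j$. Take a finite smooth partition of unity $\{\chi\}$ on $[0,1]^p$, with each $\chi$ compactly supported in a small open cube $O\subset\mathbb R^p$. If $|y|>1/(2L)$ throughout $O\cap[0,1]^p$, the contribution of $\chi$ to (10) is constant for $|t|\le1/(2L)$.

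Otherwise, (A5) gives a point of $O\cap[0,1]^p$ and an index $i$ with $x_i(1-x_i)|\partial_iy|\ge1/(2pL)$. At that point, $|\partial_iy|\ge2/(pL)$ and $\min(x_i,1-x_i)\ge1/(4pL^2)$. Since $s>1$, the gradients are equicontinuous over the class. So if the cubes have a small enough fixed size, $O$ avoids the faces $x_i\in\{0,1\}$, and $|\partial_iy|\ge1/(pL)$ on $O\cap[0,1]^p$.

Hold the other coordinates fixed and substitute $z=y(x)$ for $x_i$. The contribution becomes $\int_{-\infty}^tF(z)\,dz$, where $F$ is $\chi f\Delta_j/|\partial_iy|$ composed with the inverse map. That inverse has bounded Hölder norm of order $s$. Hence $F$ has bounded Hölder norm of order $s-1$. So does its extension by zero, since $F$ vanishes near the ends of its domain. Integrating over the other coordinates and summing over $\chi$ and $j$ proves the claim. ∎

### A.6 Proof of Lemma A.6

We use a form of the inequality of Bonami (1970). If the $T_i$ are independent and centered with $|T_i|\le2$, then
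$$\Big\|\sum_Sc_S\prod_{i\in S}T_i\Big\|_{L_4}^2\le\sum_S20^{|S|}c_S^2.\tag{11}$$
To see this, let $T$ be such a variable, independent of $(F,F')$. Expanding the fourth power gives
$$E(F+TF')^4\le EF^4+40E(F^2F'^2)+32EF'^4\le\big(\|F\|_{L_4}^2+20\|F'\|_{L_4}^2\big)^2.$$
Then (11) follows by induction on the number of variables.

The design has the same law under $\bar P_0$ and $\bar P_1$. Given the design, outcomes in different cells are independent under both. Condition on the design and consider the observations in one cell. Write $\mu_i,d_i,\rho_i$ for the values at $(X_i,A_i)$, and let $e_{\nu i}=Q_\nu(X_i,A_i)-\mu_i$.

Let $E_*$ refer to independent outcomes with means $\mu_i$. The variables $T_i=Y_i/(1+\mu_iY_i)$ satisfy $E_*T_i=0$ and $|T_i|\le4/3$. The likelihood ratio of mixture $\nu$ with respect to this law is
$$F_\nu=E_\eta\prod_i(1+e_{\nu i}T_i).$$

Write $F_1-F_0=\sum_Sc_S\prod_{i\in S}T_i$. Replacing one factor at a time shows that
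$$|c_S|\le\sum_{i\in S}\rho_i\prod_{l\in S\setminus\{i\}}d_l.$$
The Cauchy–Schwarz inequality, the bound $|S|\le2^{|S|}$ and (11) now give
$$\|F_1-F_0\|_{L_4}^2\le40\sum_i\rho_i^2\prod_{l\ne i}(1+40d_l^2).$$

For $|z|\le1/3$ we have $(1+z)^{-2}\le1-2z+Cz^2$. With Jensen's inequality, this yields $E_*F_0^{-2}\le\prod_l(1+Cd_l^2)$. The conditional divergence in the cell is therefore at most
$$E_*\frac{(F_1-F_0)^2}{F_0}\le\|F_1-F_0\|_{L_4}^2\,\|F_0^{-1}\|_{L_2}\le C\sum_i\rho_i^2\prod_{l\ne i}(1+Cd_l^2).$$
Its expectation over the design is at most
$$Cn\Big(\int_{B_k}\int_0^1\rho^2\Big)\Big(1+\frac{CC_0}n\Big)^{n-1}.$$
Summing over $k$ proves the lemma. ∎

### A.7 Proof of Lemma A.7

This is the method of two fuzzy hypotheses (Tsybakov, 2009). By Pinsker's inequality, $\bar P_0$ and $\bar P_1$ are within $1/4$ in total variation. So for some $\nu$, a given estimator falls on the wrong side of $(EV_0+EV_1)/2$ with probability at least $3/8$.

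By Chebyshev's inequality, $|V_\nu-EV_\nu|\le G/4$ with probability at least $0.96$. Hence, with probability at least $3/8-0.04-0.1>0.2$, the law belongs to the class and the error is at least $G/4$. The worst-case mean squared error is thus at least $G^2/80$. ∎

### A.8 Proof of Theorem 1

*Part 1: upper bound.* By (A1) and (A4), for every $r>0$,
$$\iint_{|a-\tau_j(x)|\le r}w_h^2\le\frac{C\min(h,r)}{h^2}\operatorname{Leb}\{x:|\pi(x)-\tau_j(x)|\le h+r\}\le\frac{Cr}h.$$
Lemmas A.1 and A.4 give
$$E\{\hat V(\pi)-V(\pi)\}^2\le\{\langle w_h\rangle-V(\pi)\}^2+\frac Cn\Big(1+\frac\varepsilon h\Big).\tag{12}$$
By (10) and (A4), $|v(t)-v(0)|\le C|t|$. So (2) shows that the bias is $O(h)$. Taking $h=(\varepsilon/n)^{1/3}$ gives the stated rate, because $\varepsilon/n\asymp n^{-(2s+p)/(s+p)}$.

*Part 2: the parametric lower bound.* Take a uniform design, $Y\in\{-1,1\}$, $J=1$, $\tau_1\equiv\Delta_1\equiv1/4$ and $\pi\equiv1/2$. Compare $q\equiv0$ with $q\equiv cn^{-1/2}$. Both laws belong to the classes of all three theorems. The divergence between the samples is $O(c^2)$, and the values differ by $cn^{-1/2}$. Hence $R_n\ge c'n^{-1/2}$.

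*Part 3: the construction for $s<p$.* Let $1/\ell=\lceil n^{1/(s+p)}\rceil$ and $\varepsilon=\ell^s$. Let $\lambda$ be the largest multiple of $\ell$ not exceeding $\varepsilon^{1/p}$. Since $s<p$, we have $\lambda^p\asymp\varepsilon$. Tile $[0,\lambda]^p$ by cells $B_k$ of side $\ell$ and center $x^{(k)}$. Their number is
$$N\asymp\varepsilon/\ell^p\asymp n\varepsilon^2\to\infty.$$

Let $\Psi(r)=1-(8r-1)_+^p$ up to the point where this reaches $1/4$. Beyond that point, continue $\Psi$ smoothly and monotonically so that it vanishes for $r\ge1/3$. Put $\psi_k(x)=\Psi(\|x-x^{(k)}\|_2/\ell)$ and
$$y(x)=\varepsilon+\frac1{8p}\sum_{i=1}^p(x_i-\lambda)_+^p-\varepsilon\sum_k(1-\eta_k)\psi_k(x).$$
Set $\pi\equiv1/2$, $\tau=1/2+y$ and $Q_0=\frac14\mathbb I(a\ge\tau)$. Define $Q_1$ in the same way, with $\eta_k$ replaced by
$$\eta_k-\kappa\,\mathbb I(0<\eta_k\le\kappa),\qquad\kappa=c_0N^{-1/3},\tag{13}$$
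where $c_0$ is a small constant. The function $t_+^p$ has a Lipschitz derivative of order $p-1$, and $\varepsilon=\ell^s$. Hence $\tau\in\Phi(s,C)$, and (A1)–(A3) hold.

*Part 4: the margin condition.* In this part, $\eta_k$ denotes the coefficient under either hypothesis. In both cases its density on $[-1,1]$ is at most one.

On $B_k$ we have $y/\varepsilon=\eta_k+(1-\eta_k)(1-\psi_k)$. Let $0<u\le1/2$. The inequality $|y|\le\varepsilon u$ forces $\psi_k\ge1/4$. If also $|\eta_k|>2u$, it forces $\eta_k<0$ and confines $1-\psi_k$ to an interval of length at most $2u$ lying above $|\eta_k|/4$.

For $x$ uniform on $B_k$, the density of $1-\psi_k(x)$ at $z\in(0,3/4]$ is at most $Cz^{1/p-1}$. Therefore
$$\operatorname{Leb}\{x\in B_k:|y|\le\varepsilon u\}\le\ell^p\big\{\mathbb I(|\eta_k|\le2u)+Cu|\eta_k|^{1/p-1}\big\}.$$

Daniels (1945) showed that the empirical distribution function $F_N$ of a sample from a continuous $F$ satisfies $\Pr(\sup F_N/F>z)=1/z$ for $z>1$. So with probability at least $0.95$,
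$$\#\{k:|\eta_k|\le u\}\le40Nu\quad\text{for all }u>0.\tag{14}$$
By Markov's inequality, $\sum_k|\eta_k|^{1/p-1}\le40pN$ with probability at least $0.95$. On both events, the measure of $\{|y|\le t\}$ inside $[0,\lambda]^p$ is at most $CN\ell^pt/\varepsilon\le Ct$ for all $t\le\varepsilon/2$. For larger $t$, the same bound holds because $\lambda^p\le\varepsilon$.

Outside $[0,\lambda]^p$ we have $y\ge\varepsilon$. For $t\ge\varepsilon$, the set $\{y\le t\}$ lies in $[0,\lambda+(8pt)^{1/p}]^p$, whose measure is at most $Ct$. Thus (A4) holds with probability at least $0.9$.

*Part 5: conclusion.* Let $\mu$ be the mean function with all $\eta_k=1$, and let
$$d=\tfrac14\mathbb I(x\in[0,\lambda]^p,\ |a-1/2|\le\varepsilon).$$
Then $n\int_{B_k}\int d^2\le1$. For $x\in B_k$, we have $\rho(x,a)\le\kappa$, and $\rho(x,a)=0$ unless $a$ is within $\varepsilon\kappa$ of $1/2+\varepsilon\{1-\psi_k(x)\}$. By Lemma A.6,
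$$\mathrm{KL}(\bar P_1,\bar P_0)\le CnN\ell^p\varepsilon\kappa^3\le Cc_0^3,$$
which is at most $1/8$ for small $c_0$.

The value is $\frac14\operatorname{Leb}(y\le0)$, and the change (13) can only lower $y$. When $0<\eta_k\le\kappa$, it moves the whole ball $\{\psi_k=1\}$ into $\{y\le0\}$. Hence
$$G\ge cN\ell^p\kappa\asymp\ell^pN^{2/3}\asymp(\varepsilon/n)^{1/3}.$$
The cells contribute independently, so $\operatorname{Var}V_\nu\le N\ell^{2p}=o(G^2)$. Lemma A.7 completes the proof. ∎

### A.9 Proof of Theorem 2

*Part 1: upper bound.* By Lemma A.5, (2) and the moment conditions on $K$, the bias in (12) is $O(h^s)$. The choice $h=(\varepsilon/n)^{1/(2s+1)}$ gives the stated rate.

*Part 2: the construction.* By Part 2 of the preceding proof, we may assume $s(2s-1)<p$. Let $1/\ell=\lceil n^{1/(s+p)}\rceil$, $\varepsilon=\ell^s$ and $h=c_0(\varepsilon/n)^{1/(2s+1)}$. Since $h^{2s+1}\asymp\ell^{2s+p}$ and $s>1$,
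$$h^s\ll h\ll\varepsilon\ll\ell,\qquad nh^{2s}\to\infty.$$

Let $\psi:\mathbb R^p\to[0,1]$ be infinitely differentiable, supported in $(-1/2,1/2)^p$, and equal to one on $[-1/4,1/4]^p$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$.

Tile the slab $\{|x_1-1/2|\le\ell/2\}$ by $N=\ell^{1-p}$ cells with centers $x^{(k)}$. Define
$$y_0(x)=\frac{x_1-1/2}2+\varepsilon\sum_k\eta_k\,\psi\Big(\frac{x-x^{(k)}}\ell\Big),$$
$$y_1(x)=y_0(x)-h^s\chi\Big(\frac{y_0(x)}h\Big)\sum_k\psi\Big(\frac{2(x-x^{(k)})}\ell\Big).$$
Set $\pi\equiv1/2$ and $Q_\nu=\frac14\mathbb I(a\ge1/2+y_\nu)$. The perturbation follows the random surface on which the policy crosses the change point.

On the support of the $k$th term of the last sum,
$$y_0(x)=(x_1-1/2)/2+\varepsilon\eta_k.\tag{15}$$
So the derivatives of order $i$ of $y_1-y_0$ are $O(h^{s-i})$. Those of the random part of $y_0$ are $O(\ell^{s-i})$. It follows that $y_\nu\in\Phi(s,C)$ and, for large $n$, that $1/4\le\partial_1y_\nu\le3/4$. Also $|y_\nu-(x_1-1/2)/2|\le2\varepsilon$. These bounds give (A1)–(A5) for every value of the $\eta_k$.

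*Part 3: the divergence.* Let $\bar\tau(x)=1/2+(x_1-1/2)/2$, and take
$$\mu=\tfrac14\mathbb I(a\ge\bar\tau),\qquad d=\tfrac14\mathbb I(|a-\bar\tau|\le2\varepsilon).$$
Then $n\int_{B_k}\int d^2\le1$. If $Q_1(x,a)\ne Q_0(x,a)$, then (15) holds at $x$, $|y_0(x)|\le h$, and
$$0<y_0(x)-(a-1/2)\le h^s.$$
This requires $|a-1/2|\le2h$ and $|x_1-1/2|\le4\varepsilon$. By (15), it has probability at most $h^s/(2\varepsilon)$. Lemma A.6 therefore gives
$$\mathrm{KL}(\bar P_1,\bar P_0)\le Cn\,\varepsilon h\,(h^s/\varepsilon)^2=Cc_0^{2s+1},$$
which is at most $1/8$ for small $c_0$.

*Part 4: the separation.* We have $y_1\le y_0$ everywhere. Within the cube $\{\|x-x^{(k)}\|_\infty\le\ell/8\}$, the set $\{0<y_0\le h^s\}$ has measure $2h^s(\ell/4)^{p-1}$. On this set, $y_1=y_0-h^s\le0$. Summing over the cells gives $G\ge ch^s$.

The contribution of each cell to $V_\nu$ ranges over an interval of length $O(\ell^{p-1}\varepsilon)$. Hence
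$$\operatorname{Var}V_\nu\le C\ell^{p-1}\varepsilon^2=o(1/n)=o(G^2).$$
Lemma A.7 gives $R_n\ge ch^s$, as required. ∎

### A.10 Proof of Theorem 3

Choose $\ell\asymp n^{-1/\Gamma}$ with $1/\ell$ an even integer. Put $\varepsilon=\ell^s$ and $r=\ell^{1+s/p}=o(\ell)$. Tile $\{x_1\le1/2\}$ by $N=\ell^{-p}/2$ cells with centers $x^{(k)}$. Then
$$nr^{2\beta+p}\varepsilon\asymp1,\qquad Nr^p=\varepsilon/2.\tag{16}$$

Let $\Delta_0$ be a fixed nonzero smooth function with values in $[0,1/4]$, supported in $\{x_1>1/2\}$. With $\psi$ as in the preceding proof, define
$$\tau(x)=\frac12+\varepsilon\sum_k\eta_k\,\psi\Big(\frac{x-x^{(k)}}\ell\Big),\qquad\Delta(x)=\Delta_0(x)+\frac{r^\beta}4\sum_k\psi\Big(\frac{x-x^{(k)}}r\Big).$$
Let $Q_0=\Delta\,\mathbb I(a\ge\tau)$, and obtain $Q_1$ by the change (13). Let $\pi=1/2$ on the cubes $\{\|x-x^{(k)}\|_\infty\le r/4\}$, and $\pi=0$ elsewhere.

Conditions (A1) and (A2), the smoothness of $\Delta$ and the bound $E\Delta^2\ge1/L$ hold by construction. For $t<1/4$, on the event (14),
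$$\Pr\{|\pi(X)-\tau(X)|\le t\}=(r/2)^p\,\#\{k:|\eta_k|\le t/\varepsilon\}\le Ct.$$
For $t\ge1/4$ the bound is trivial. So (A4) holds with probability at least $0.95$ under both hypotheses.

Take $\mu=\Delta\,\mathbb I(a\ge1/2)$ and $d=(\Delta-\Delta_0)\,\mathbb I(|a-1/2|\le\varepsilon)$. By (16), $n\int_{B_k}\int d^2\le C$. Moreover,
$$\rho\le\kappa\,(\Delta-\Delta_0)\,\mathbb I(|a-1/2|\le\varepsilon\kappa).$$
Lemma A.6 bounds the divergence by $CN\kappa^3=Cc_0^3$, which is at most $1/8$ for small $c_0$.

The value equals $\frac14r^\beta(r/2)^p$ times the number of nonpositive coefficients. Thus $G\asymp r^{\beta+p}N^{2/3}$ and $\operatorname{Var}V_\nu\le Nr^{2\beta+2p}=o(G^2)$. By (16), $r^{2\beta+2p}\asymp1/(nN)$, so
$$G\asymp n^{-1/2}N^{1/6}\asymp n^{-1/2+p/(6\Gamma)}.$$
Lemma A.7 completes the proof. ∎
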